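\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Lap}{\mathrm{Lap}}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Vertex Privacy from Restricted Sensitivity via a Greedy Scan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Blocki, Blum, Datta and Sheffet on the private analysis of social networks. The theorem says that any query $f$ can be answered efficiently, with vertex-level differential privacy on all networks, so that the error on networks of degree at most $k$ is governed by the restricted sensitivity $R$ of $f$ over networks of degree at most $2k$. The original proof rounds a linear program, derives a smooth bound on the local sensitivity, and invokes the smooth sensitivity framework.

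We make one greedy pass over the edges, use it to select $k$ subgraphs, and average $f$ over them. The average equals $f$ on networks of degree at most $k$, and a counting argument shows that its \emph{global} sensitivity is at most $5R$. The Laplace mechanism then gives the theorem, with $\delta=0$ and with less noise. The same pass also gives the theorem in its original form, which uses a single projection and a single evaluation of $f$.
\end{abstract}

\section{Introduction}

A social network records who its members are and whom they know, and a statistic published about it can expose both. Differential privacy with respect to \emph{vertex adjacency} protects a member's attributes together with all of her friendships. This protection is expensive, because it must cover a member who befriends everybody. Such a member changes the number of triangles, for example, by as much as the number of edges in the rest of the network.

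Blocki, Blum, Datta and Sheffet~\cite{BBDS} showed that a querier who expects small degrees need not pay this price. Let $\HH_k$ be the set of networks of maximum degree at most $k$, and let $R$ bound the sensitivity of a query $f$ restricted to $\HH_{2k}$. Their main theorem \cite[Theorem~18]{BBDS} provides, for every $f$, an efficient mechanism that is $(\epsilon,\delta)$-differentially private on \emph{all} networks, and whose error on each network in $\HH_k$ is, with probability at least $2/3$,
\begin{equation}\label{eq:target}
O\!\left(\Big(1+\frac{\ln(1/\delta)}{\epsilon}\Big)\frac{R}{\epsilon}\right).
\end{equation}
(They write the first factor as $g(\epsilon/(8\ln(1/\delta)))$, for an explicit function $g(x)=\Theta(1+1/x)$.) The proof has three stages. First, a linear program is solved and rounded, giving a projection into $\HH_{2k}$ and an estimate of how far the projection moves its input. Next, the estimate is converted into a smooth upper bound on local sensitivity. Finally, privacy is deduced from a theorem of Nissim, Raskhodnikova and Smith~\cite{NRS}. How much of this is needed?

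We show that all three stages can be dropped. Scan the edges in a fixed order, keeping each one unless an endpoint already has $2k$ kept edges. Call the number of edges kept at a vertex its \emph{load}. Changing one member may alter the degrees of everyone else, but it alters their loads by at most $4k$ in total. Now disconnect all vertices whose load reaches a threshold. On average over the thresholds $k+1,\dots,2k$, the change affects this decision for at most four other vertices. So the average of $f$ over the $k$ resulting networks has global sensitivity at most $5R$.

Section~\ref{sec:main} contains this proof in full. Its mechanism evaluates $f$ on $k$ networks, whereas that of~\cite{BBDS} evaluates $f$ once. Section~\ref{sec:single} recovers that feature of the original theorem too, from the same fact about loads. Table~\ref{table:results} compares the results.

\begin{table}[ht]
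\centering
\begin{tabular}{|l||c|c|c|c|}
\hline
 & Privacy & Noise scale on $\HH_k$ & Construction & Calls to $f$\\ \hline
\cite[Theorem 18]{BBDS} & $(\epsilon,\delta)$ & as in \eqref{eq:target} & linear program & $1$\\ \hline
Theorem~\ref{thm:main} & $(\epsilon,0)$ & $5R/\epsilon$ & greedy scan & $k$\\ \hline
Theorem~\ref{thm:single} & $(\epsilon,\delta)$ & as in \eqref{eq:target} & greedy scan & $1$\\ \hline
\end{tabular}
\caption{Efficient mechanisms for an arbitrary query under vertex adjacency.}
\label{table:results}
\end{table}

\subsection{Related Work}

The work closest to ours is that of Day, Li and Lyu~\cite{DLL}. The greedy scan is their edge-addition projection, and they showed that the degree distribution of its output is stable. Lemma~\ref{lem:load} is in substance their stability result. Their analysis follows alternating paths; we include a short proof with a potential function. They use stability to publish degree distributions. It does not apply directly to a general query, because the \emph{set} of kept edges can change almost everywhere when one vertex changes. Our contribution is to use the stable loads to choose which vertices to disconnect (Claim~\ref{clm:average}) and to estimate distance (Claim~\ref{clm:estimator}). We are not aware of either step in earlier work.

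Kasiviswanathan, Nissim, Raskhodnikova and Smith~\cite{KNRS}, independently of~\cite{BBDS}, gave a general reduction that deletes the vertices of degree above a cutoff and is analyzed through smooth sensitivity. They also considered choosing the cutoff at random. We use a range of cutoffs as well, but apply them to loads. Averaging a set function over the level sets of a vector is the Lov\'asz extension~\cite{Lovasz}, and extending a Lipschitz function by averaging over maps into its domain is familiar from Lee and Naor~\cite{LN}. Efficient extensions of low global sensitivity were known for particular queries, including subgraph counts and degree distributions~\cite{KNRS,RS,DLL}.

Two later papers obtain general reductions from greedy scans. Jain, Smith and Wagaman~\cite{JSW} prove that greedy projections are stable on graphs with few high-degree vertices, and test this condition privately. The test adds a term depending on $\epsilon$ and $\delta$ to the degree bound. Aden-Ali, Sealfon, Smith, Steinke and Ullman~\cite{ASSSU} give each vertex a noisy counter, and analyze the scan using the sparse vector technique and concurrent composition. For $\delta=n^{-\Theta(1)}$ their output has degree at most $(1+o(1))k+\mathrm{polylog}(n)/\epsilon^2$, so their method already improves on~\eqref{eq:target} when $k$ is large. Both reductions apply to arbitrary private algorithms for bounded-degree graphs, which is more than we attempt. Neither gives the degree bound $2k$ for every $k$. The linear programming approach to that bound remains in use, for example in~\cite{MDFL}.

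\section{Preliminaries}

\subsection{Graphs and Social Networks}

We use the model of~\cite{BBDS}. A \emph{network} is a simple graph on a public set $V$ of $n$ vertices, with a label on each vertex, and $\GG$ is the set of all networks. For $T\subseteq V$, the network $G-T$ is obtained by erasing the edges that touch $T$. All vertices and labels stay in place.

Two networks \emph{agree outside} $W\subseteq V$ if they induce the same labeled graph on $V\setminus W$. They are \emph{neighbors}, written $G\sim G'$, if they agree outside a single vertex. The distance $d(G,G')$ is the length of a shortest chain of neighbors in $\GG$ from $G$ to $G'$. By relabeling and rewiring the vertices of $W$ one at a time, we see that
\begin{equation}\label{eq:agree}
G \text{ and } G' \text{ agree outside } W \quad\Longrightarrow\quad d(G,G')\le |W|.
\end{equation}

Fix an integer $k$ with $1\le k<n$.\footnote{The other values are trivial. For $k=0$, erase all edges before evaluating $f$; for $k\ge n$, erase none. In both cases the resulting query has global sensitivity at most $R$.} A \emph{projection} is a map $\GG\to\HH_{2k}$ that fixes every network in $\HH_k$.

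\subsection{Differential Privacy and Restricted Sensitivity}

A mechanism $A$ is \emph{$(\epsilon,\delta)$-differentially private} if $\Pr[A(G)\in Y]\le e^\epsilon\Pr[A(G')\in Y]+\delta$ for all $G\sim G'$ and all measurable $Y$. A \emph{query} is a function $f:\GG\to\mathbb{R}$.

\begin{definition}[\cite{DMNS,BBDS}]
The \emph{global sensitivity} of $f$, and its \emph{restricted sensitivity} over $\HH\subseteq\GG$, are
\[
GS_f=\sup_{G\sim G'}|f(G)-f(G')|,\qquad
RS_f(\HH)=\sup_{G\ne G'\in\HH}\frac{|f(G)-f(G')|}{d(G,G')}.
\]
\end{definition}

Throughout, the mechanism is given a positive number $R\ge RS_f(\HH_{2k})$ and may evaluate $f$. \emph{Efficient} means polynomial time given these evaluations.

Let $\Lap(b)$ denote a random variable with density $e^{-|z|/b}/(2b)$. Shifting this density by $\Delta$ changes it by a factor of at most $e^{|\Delta|/b}$. Hence $f(G)+\Lap(\Delta/\epsilon)$ is $(\epsilon,0)$-differentially private whenever $GS_f\le\Delta$. This is the Laplace mechanism~\cite{DMNS}.

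\section{Using a Greedy Scan to Reduce Noise}\label{sec:main}

\subsection{Loads}

\begin{definition}[\cite{DLL}]
The \emph{greedy scan} of $G$ visits the pairs of vertices in lexicographic order. It keeps a pair if the pair is an edge of $G$ and each endpoint so far has fewer than $2k$ kept edges. We write $\mu(G)$ for $G$ with only the kept edges. The \emph{load} $c_G(u)\le 2k$ is the degree of $u$ in $\mu(G)$.
\end{definition}

Non-edges can be skipped, so after a radix sort of the edges the scan takes linear time. Since kept edges are never removed,
\begin{equation}\label{eq:full}
\text{every edge of $G$ missing from $\mu(G)$ has an endpoint of load $2k$.}
\end{equation}

\begin{lemma}\label{lem:load}
If $G$ and $G'$ agree outside $\{v\}$, then
\[
\sum_{u\ne v}|c_G(u)-c_{G'}(u)|\ \le\ c_G(v)+c_{G'}(v)\ \le\ 4k.
\]
\end{lemma}

\begin{proof}
Run the two scans side by side, and let $\Phi$ be the sum on the left, computed from the current loads. It starts at $0$, and can change only at a pair that exactly one scan keeps.

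If such a pair contains $v$, then $\Phi$ grows by at most $1$. This happens at most $c_G(v)+c_{G'}(v)$ times.

Otherwise the pair is an edge of both networks. So one endpoint has load $2k$ in the scan that rejects the edge, and load less than $2k$ in the scan that is about to keep it. The term of this endpoint drops by $1$, and the term of the other endpoint grows by at most $1$. Thus $\Phi$ does not grow.
\end{proof}

\subsection{Projections that are Smooth on Average}

For $j=1,\dots,k$, let
\[
T_j(G)=\{u: c_G(u)\ge k+j\}\qquad\text{and}\qquad \mu_j(G)=G-T_j(G).
\]

\begin{claim}\label{clm:average}
Each $\mu_j$ is a projection, and $\sum_{j=1}^k d\big(\mu_j(G),\mu_j(G')\big)\le 5k$ whenever $G\sim G'$.
\end{claim}

\begin{proof}
The set $T_j(G)$ contains every vertex of load $2k$. By~\eqref{eq:full}, $\mu_j(G)$ is therefore a subgraph of $\mu(G)$, and lies in $\HH_{2k}$. If $G\in\HH_k$ then no load exceeds $k$, so $T_j(G)$ is empty and $\mu_j(G)=G$.

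Let $G$ and $G'$ agree outside $\{v\}$. Then $\mu_j(G)$ and $\mu_j(G')$ agree outside $\{v\}\cup\big(T_j(G)\triangle T_j(G')\big)$. A vertex $u$ belongs to this symmetric difference for at most $|c_G(u)-c_{G'}(u)|$ values of $j$. By~\eqref{eq:agree} and Lemma~\ref{lem:load}, the $k$ distances sum to at most $k+4k$.
\end{proof}

\begin{theorem}[Privacy under vertex adjacency]\label{thm:main}
For any query $f$, the efficiently computable query
\[
f_\HH(G)=\frac1k\sum_{j=1}^k f(\mu_j(G))
\]
equals $f$ on $\HH_k$ and has $GS_{f_\HH}\le 5R$. For every $\epsilon>0$, the mechanism $A(f,G)=f_\HH(G)+\Lap(5R/\epsilon)$ is $(\epsilon,0)$-differentially private on all networks, and for every $G\in\HH_k$,
\[
\Pr\big[\,|A(f,G)-f(G)|\le (5\ln 3)R/\epsilon\,\big]\ge 2/3 .
\]
\end{theorem}

\begin{proof}
Each $\mu_j$ fixes $\HH_k$, so $f_\HH=f$ there. Each $\mu_j$ maps into $\HH_{2k}$, so for $G\sim G'$ Claim~\ref{clm:average} gives
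\[
|f_\HH(G)-f_\HH(G')|\le\frac Rk\sum_{j=1}^k d\big(\mu_j(G),\mu_j(G')\big)\le 5R .
\]
Privacy is that of the Laplace mechanism, and accuracy follows from $\Pr[|\Lap(b)|>b\ln3]=1/3$.
\end{proof}

This proves the privacy, accuracy and efficiency guarantees of \cite[Theorem~18]{BBDS}, for all $\delta$ at once. No constant is lost: the noise scale in~\cite{BBDS} is at least $10R/\epsilon$ on $\HH_k$ for every choice of parameters.

\section{Using a Single Projection}\label{sec:single}

The mechanism of~\cite{BBDS} evaluates $f$ on one projected network and scales its noise to a \emph{$\beta$-smooth upper bound}~\cite{NRS}. For a query $h$, this is a function $S$ such that $|h(G)-h(G')|\le S(G)\le e^\beta S(G')$ for all $G\sim G'$. To obtain a mechanism of this form, we project with $\mu$ itself. We estimate the distance it moves $G$ by the average size of the sets $T_j(G)$, that is, by
\[
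\hat d(G)=\frac1k\sum_{u\in V}\big(c_G(u)-k\big)_+ ,\qquad\text{where } x_+=\max\{x,0\}.
\]

\begin{claim}\label{clm:estimator}
The map $\mu$ is a projection. Moreover, (i) $\hat d=0$ on $\HH_k$; (ii) $d(G,\mu(G))\le\hat d(G)$ for all $G$; and (iii) $|\hat d(G)-\hat d(G')|\le4$ for all $G\sim G'$.
\end{claim}

\begin{proof}
Clearly $\mu(G)\in\HH_{2k}$. On $\HH_k$ no load exceeds $k$, which gives (i), and also $\mu(G)=G$ by~\eqref{eq:full}. Each vertex of load $2k$ contributes $1$ to $\hat d(G)$, so (ii) follows from~\eqref{eq:agree} and~\eqref{eq:full}. For (iii), let $G$ and $G'$ agree outside $\{v\}$, and put $a=c_G(v)$ and $b=c_{G'}(v)$. By Lemma~\ref{lem:load},
\[
k\big(\hat d(G)-\hat d(G')\big)\le a+b+(a-k)_+-(b-k)_+=a+(a-k)_++\min\{b,k\}\le 2k+k+k .
\]
The same holds with $G$ and $G'$ exchanged.
\end{proof}

In the terminology of~\cite{BBDS}, $\hat d$ is a $4$-smooth distance estimator. Claim~\ref{clm:estimator} is thus the statement that they derive from their linear program \cite[Claim~17]{BBDS}, with the same constants and now in linear time.

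\begin{theorem}[Single-projection form]\label{thm:single}
Let $\epsilon>0$, $0<\delta<1$ and $\beta=\epsilon/(2\ln(1/\delta))$. For any query $f$, the function $S(G)=(2\hat d(G)+16+8/\beta)R$ is a $\beta$-smooth upper bound for $f\circ\mu$. The mechanism
\[
A(f,G)=f(\mu(G))+\Lap(2S(G)/\epsilon)
\]
is $(\epsilon,\delta)$-differentially private on all networks, and on $\HH_k$ its error is bounded by~\eqref{eq:target} with probability at least $2/3$.
\end{theorem}

The step from Claim~\ref{clm:estimator} to Theorem~\ref{thm:single} is a triangle inequality, as in~\cite{BBDS}, followed by a comparison of Laplace densities, as in~\cite{NRS}. Appendix~\ref{app:proofs} carries out both.

\section{Future Questions}

{\bf Fewer Evaluations:} Theorem~\ref{thm:main} adds less noise than Theorem~\ref{thm:single} but makes $k$ calls to $f$. Can an efficient mechanism achieve pure privacy and error $O(R/\epsilon)$ with a constant number of calls? {\bf Other Hypotheses:} The proof of Theorem~\ref{thm:main} needs only a short list of projections that are smooth on average. Which hypotheses other than bounded degree admit such a list that is efficiently computable?

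\appendix
\section{Missing Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
On $\HH_k$ we have $\mu(G)=G$ and $S(G)=(16+8/\beta)R$, which gives the error bound.

Let $G\sim G'$. By Claim~\ref{clm:estimator} and the triangle inequality along $\mu(G),G,G',\mu(G')$,
\begin{equation}\label{eq:local}
|f(\mu(G))-f(\mu(G'))|\le\big(\hat d(G)+1+\hat d(G')\big)R\le\big(2\hat d(G)+5\big)R\le S(G).
\end{equation}
By symmetry, the left side is also at most $S(G')$. Put $r=S(G)/S(G')$. Since $|S(G)-S(G')|\le 8R$, both $r$ and $1/r$ are at most $1+\min\{\beta,1/2\}\le e^\beta$. So $S$ is a $\beta$-smooth upper bound.

Let $p$ and $p'$ be the densities of $A(f,G)$ and $A(f,G')$. The two centers differ by at most $S(G')$, so at the point $y=f(\mu(G))+2S(G)z/\epsilon$ we have
\[
\frac{p(y)}{p'(y)}\le\frac1r\,\exp\!\Big(\frac\epsilon2+(r-1)|z|\Big).
\]
\begin{itemize}
\item If $r\ge1$, the ratio is at most $e^{\epsilon/2+\beta|z|}$. This is at most $e^\epsilon$ unless $|z|>\ln(1/\delta)$, an event of probability $\delta$ under $p$.
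\item If $r<1$ and $\delta\le1/e$, the ratio is at most $e^{\beta+\epsilon/2}\le e^\epsilon$ everywhere.
\item If $r<1$ and $\delta>1/e$, then $1-r\le1/3<\delta$, so $p=rp+(1-r)p\le e^{\epsilon/2}p'+\delta p$.
\end{itemize}
In each case, integrating over a set $Y$ gives $\Pr[A(f,G)\in Y]\le e^\epsilon\Pr[A(f,G')\in Y]+\delta$.
\end{proof}

We chose $S$ affine in $\hat d$ to keep this computation short. The smooth bound of~\cite{BBDS}, with its maximum taken over the reals, is $R\cdot\max_{t\ge0}e^{-\beta t}(2\hat d(G)+8t+5)$, which equals $g(\beta/4)R$ on $\HH_k$. It too is a $\beta$-smooth upper bound for $f\circ\mu$ with our $\mu$ and $\hat d$: the term $t=0$ is the bound in~\eqref{eq:local}, and replacing $t$ by $t+1$ absorbs a change of $4$ in $\hat d$ at the cost of a factor $e^\beta$.

\end{document}
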